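# Timed Soft Concurrent Constraint Programs: One Short Correctness Proof for the Interleaved and the Parallel Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bistarelli, Gabbrielli, Meo and Santini defined two timed languages over soft constraints: *tsccp*, with maximal parallelism, and *tsccp-i*, with interleaving. Their main result is that a compositional semantics of timed reactive sequences captures the successful computations of each language. We give one short proof for both. Once agents are allowed to stand still in a suitable way, parallel composition becomes a product of automata. The sequences accepted by these automata satisfy the semantic equations, and the equations have only one solution. The proof needs no equivalence on agents and no fixed-point theory, and it allows any c-semiring, any thresholds and any recursion. The printed statements have small counterexamples. We prove them after correcting the definition of termination, the **now** operator and a few misprints, and with an explicit renaming of local variables shared by the two semantics.

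## 1 Introduction

An agent that bids in an auction must watch both the price and the deadline. A language for programming such agents therefore needs preferences as well as time-outs. It also needs a semantics in which a system can be understood from its components.

Concurrent constraint programming (Saraswat 1989) has been extended with a discrete clock (de Boer et al. 2000) and with soft constraints (Bistarelli et al. 2006). Bistarelli et al. (2015), cited below as BGMS, combine the two extensions in two ways. In *tsccp*, all enabled agents act at each tick. In *tsccp-i*, one agent acts at each tick while all running time-outs count down. Each language has a denotational semantics made of timed reactive sequences. The main theorem of BGMS (Section 9.2 for *tsccp-i*, Section 6 for *tsccp*) says that the results of successful computations can be read off the *connected* sequences of the denotation.

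The original proof treats the two languages separately. For *tsccp-i*, it constructs the denotation as a least fixed point and introduces a second transition system with nine new rules. It compares the two systems through a relation on agents, three lemmas and a corollary. A structural induction then relates the second system to the denotation.

In this paper we leave the transition rules alone and add one convention on top of them: *an agent with no τ-transition may stand still*. Here every transition of *tsccp* counts as a τ-transition. The proof for both languages then has three steps:

1. The moves of $A\parallel B$ are the merges of a move of $A$ with a move of $B$.
2. The accepted sequences satisfy the semantic equations.
3. These equations have at most one solution.

Standing still changes neither the agent nor the store, so no comparison of transition systems is needed. The statement of BGMS about their second system follows as a corollary. The unique-solution method is due to Kok and Rutten (1990), and the view of interleaving as a product with idling is due to Milner (1983) and Winskel (1982).

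We impose no restriction on the semiring, the thresholds or the recursion. We do have to make the renaming of local variables explicit, and to correct termination under a quantifier, the **now** operator and some misprints. Section 4.2 lists these changes and gives counterexamples to the printed statements.

Sections 2–4 recall the languages and their semantics. The proof occupies Sections 5 and 6. Section 7 discusses related work, and Section 8 concludes.

## 2 Background

### 2.1 Soft Constraints

Fix a c-semiring (Bistarelli et al. 1997), that is, a commutative semiring whose sum is idempotent and has $\mathbf 1$ as absorbing element. It is ordered by $a\le b$ iff $a+b=b$. Both operations are monotone, $\mathbf 0$ is least and $\mathbf 1$ is greatest.

Fix also an infinite set of variables over a finite domain. A *constraint* maps assignments to semiring values and depends on finitely many variables. The product $\otimes$ and the order $\sqsubseteq$ are pointwise, and $\bar a$ is the constant constraint with value $a$. Entailment $\sigma\vdash c$ means $\sigma\sqsubseteq c$; in particular $\sigma\otimes\delta\vdash\sigma$. The projection $\sigma{\Downarrow}_X$ sums out the variables outside $X$.

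A *threshold* $\theta$ is a semiring value $a$ or a constraint $\phi$. A store $\sigma$ *fails* $\theta$ if $\sigma{\Downarrow}_\emptyset<a$, respectively $\sigma\sqsubset\phi$. Otherwise it *passes* $\theta$. We write $\sigma\succ_\theta c$ if $\sigma\vdash c$ and $\sigma$ passes $\theta$. By monotonicity, failure persists:

$$\text{if }\sigma\text{ fails }\theta\text{ and }\sigma'\vdash\sigma,\text{ then }\sigma'\text{ fails }\theta. \tag{1}$$

We write $[x/y]$ for the exchange of the variables $x$ and $y$. It is an involution that preserves $\otimes$, $\sqsubseteq$, the constants and the value of ${\Downarrow}_\emptyset$.

### 2.2 Timed Soft Concurrent Constraint Programs

**Definition 1 (Languages).** Both languages have the agents

$$\mathbf{success}\quad\ \mathbf{tell}(c)\to_\theta A\quad\ \textstyle\sum_{j=1}^n\mathbf{ask}(c_j)\to_{\theta_j}A_j\quad\ A\parallel B\quad\ \exists xA\quad\ p(x).$$

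In addition, *tsccp* has $\mathbf{now}_\theta\ c\ \mathbf{then}\ A\ \mathbf{else}\ B$, and *tsccp-i* has the time-outs $\mathbf{askp}_t(c)?_\theta A{:}B$ for $t\ge0$. A *process* $P=F.A$ consists of a set $F$ of declarations $p(x)::B$ and an initial agent $A$. We call tells, choices and time-outs *prefixes*.

*Calls.* A call with body $B$ has the same transitions as $\mathbf{ask}(\bar{\mathbf 1})\to_{\bar{\mathbf 0}}B$. It also has the same denotation. BGMS write the clause for calls as a least fixed point over environments, and restate it as this equation in their Section 9.1. We use that form for both languages.

We therefore replace each call by this prefix, and repeat inside the bodies. An undeclared call becomes the empty choice. The result is a possibly infinite tree without calls.

*Local variables.* Both semantics of BGMS rename the variable of $\exists xA$ to a new variable $y$, chosen by an unspecified mechanism. We record the choice by labelling each quantifier of the tree with its own new variable, and write $\exists^yxA$. A quantifier over a tuple is read as nested quantifiers.

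The exchange $[x/y]$ acts on the whole tree, including thresholds, labels and the bodies of calls. When $y$ is new, $A[x/y]$ is the usual renaming. Our proofs hold for every labelling, provided the two semantics use the same one.

*Height.* The *height* of $\mathbf{success}$ and of a prefix is $0$. The height of a $\parallel$, $\exists$ or $\mathbf{now}$ agent is one more than the largest height of its children. From now on, an *agent* is a labelled tree all of whose subtrees have finite height. Every process yields such a tree, because procedure bodies are finite and calls have become prefixes.

An agent is *terminated* if it is built from $\mathbf{success}$, $\parallel$ and $\exists$ alone.

## 3 An Operational Semantics for *tsccp* and *tsccp-i* Agents

A *reaction* is a triple $r=\langle\sigma,\sigma',\xi\rangle$ with input $\sigma$, output $\sigma'$ and label $\xi$. We write $A\xrightarrow{r}B$ for a $\xi$-transition from $\langle A,\sigma\rangle$ to $\langle B,\sigma'\rangle$, and call it a transition *at* $\sigma$.

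In *tsccp-i*, the label is $\omega$ for an action and $\tau$ for the passing of time. The transitions of *tsccp* are unlabelled in BGMS, and we give them all the label $\tau$. Let $\alpha$ denote the label of actions:

$$\alpha=\tau\ \text{ in } \textit{tsccp},\qquad \alpha=\omega\ \text{ in } \textit{tsccp-i}.$$

We abbreviate $\langle\sigma,\sigma,\xi\rangle$ to $\xi_\sigma$.

**Definition 2 (Merge).** The partial operation $*$ on reactions is given by

- $\langle\sigma,\sigma\otimes\delta,\tau\rangle*\langle\sigma,\sigma\otimes\delta',\tau\rangle=\langle\sigma,\sigma\otimes\delta\otimes\delta',\tau\rangle$ in *tsccp*;
- $r*\tau_\sigma=\tau_\sigma*r=r$, for $r$ with input $\sigma$, in *tsccp-i*.

The first clause is unambiguous. Indeed, $\sigma\otimes\delta=\sigma\otimes\gamma$ implies $\sigma\otimes\delta\otimes\delta'=\sigma\otimes\gamma\otimes\delta'$, and symmetrically for $\delta'$.

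In this notation, rules R1–R17 and Q1–Q19 of BGMS read as follows.

- **Tell.** $\mathbf{tell}(c)\to_\theta A\ \xrightarrow{\langle\sigma,\sigma\otimes c,\alpha\rangle}\ A$ if $\sigma\otimes c$ passes $\theta$.
- **Choice.** $\sum_j\mathbf{ask}(c_j)\to_{\theta_j}A_j\ \xrightarrow{\alpha_\sigma}\ A_k$ if $\sigma\succ_{\theta_k}c_k$.
- **Hide.** If $A[x/y]\xrightarrow{r}B$, then $\exists^yxA\xrightarrow{r}B$.
- **Par1.** If $A\xrightarrow{r}A'$, $B\xrightarrow{r'}B'$ and $r*r'$ is defined, then $A\parallel B\xrightarrow{r*r'}A'\parallel B'$.
- **Par2.** If $A\xrightarrow{r}A'$ at $\sigma$ and $B$ has no $\tau$-transition at $\sigma$, then $A\parallel B\xrightarrow{r}A'\parallel B$ and $B\parallel A\xrightarrow{r}B\parallel A'$.
- **Now** (*tsccp*). Let $N=\mathbf{now}_\theta\ c\ \mathbf{then}\ A\ \mathbf{else}\ B$. The branch $C_\sigma$ *selected* by $\sigma$ is $A$ if $\sigma\vdash c$, and $B$ otherwise. Suppose that $\sigma$ passes $\theta$. If $C_\sigma\xrightarrow{r}C'$ at $\sigma$, then $N\xrightarrow{r}C'$. If $C_\sigma$ has no transition at $\sigma$, then $N\xrightarrow{\tau_\sigma}C_\sigma$.
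- **Askp** (*tsccp-i*). Let $W_t=\mathbf{askp}_t(c)?_\theta A{:}B$. Then $W_0\xrightarrow{\omega_\sigma}B$. For $t>0$:
  - $W_t\xrightarrow{\omega_\sigma}A$ if $\sigma\succ_\theta c$;
  - $W_t\xrightarrow{\omega_\sigma}B$ if $\sigma$ fails $\theta$;
  - $W_t\xrightarrow{\omega_\sigma}W_{t-1}$ if $\sigma$ passes $\theta$ and $\sigma\nvdash c$;
  - $W_t\xrightarrow{\tau_\sigma}W_{t-1}$ always.

Every premise concerns agents of smaller height. The rules, including their negative premises, thus define the transitions by recursion on height. Induction on height gives three facts:

- **(a)** A transition at $\sigma$ has an output of the form $\sigma\otimes\delta$. In *tsccp-i*, a $\tau$-transition at $\sigma$ has output $\sigma$.
- **(b)** Terminated agents have no transitions.
- **(c)** $A\xrightarrow{r}B$ iff $A[x/y]\xrightarrow{r[x/y]}B[x/y]$. This holds because the exchange preserves every operation and test used in the rules.

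**Definition 3 (Observables).** For $P=F.A$, let $\mathcal O(P)$ be the set of all $\gamma{\Downarrow}_{Fv(A)}$ such that finitely many $\alpha$-transitions lead from $\langle A,\bar{\mathbf 1}\rangle$ to some $\langle B,\gamma\rangle$ with $B$ terminated. Here $Fv(A)$ is the set of free variables of the initial agent.

This is $\mathcal O^{mp}_{io}$ of BGMS for *tsccp*, and $\mathcal O^{i}_{io}$ for *tsccp-i*.

## 4 The Denotational Model

### 4.1 Reactive Sequences and Semantic Equations

A *reactive sequence* is a word $r_1\cdots r_n\,\alpha_\sigma$, with $n\ge0$, in which each output entails its own input and each input entails the preceding output. Let $\mathcal S$ be the set of these words. Nonempty suffixes of reactive sequences are reactive.

Two reactive sequences of the same length and with the same last letter are composed by

$$r_1\cdots r_n\,\alpha_\sigma\ \parallel\ r'_1\cdots r'_n\,\alpha_\sigma\ =\ (r_1*r'_1)\cdots(r_n*r'_n)\,\alpha_\sigma,$$

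provided that the right side is defined and reactive. This operation extends elementwise to sets.

Below, $\cdot$ is concatenation, ${}^*$ is the Kleene star, $\sigma$ ranges over all constraints, and $I=\{\tau_\sigma\}^*$. Every right side is intersected with $\mathcal S$.

**Definition 4 (Process semantics).** $\mathcal D$ is the least map from agents to subsets of $\mathcal S$ that satisfies the following equations.

In both languages:

$$\begin{aligned}
\mathcal D(\mathbf{success})&=I\cdot\{\alpha_\sigma\} &&\textbf{D1}\\
\mathcal D(A\parallel B)&=\mathcal D(A)\parallel\mathcal D(B)&&\textbf{D2}\\
\mathcal D(\exists^yxA)&=\mathcal D(A)[x/y]&&\textbf{D3}
\end{aligned}$$

In *tsccp*, with $N$ and $C_\sigma$ as in rule **Now**:

$$\begin{aligned}
\mathcal D(\mathbf{tell}(c)\to_\theta A)&=\{\langle\sigma,\sigma\otimes c,\tau\rangle\mid\sigma\otimes c\text{ passes }\theta\}\cdot\mathcal D(A)&&\textbf{D4}\\
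\mathcal D(\textstyle\sum_j\mathbf{ask}(c_j)\to_{\theta_j}A_j)&=\{\tau_\sigma\mid\sigma\not\succ_{\theta_j}c_j\text{ for all }j\}^*\cdot\textstyle\bigcup_j\{\tau_\sigma\mid\sigma\succ_{\theta_j}c_j\}\cdot\mathcal D(A_j)&&\textbf{D5}\\
\mathcal D(N)&=\{s\mid |s|\ge2,\text{ the first input }\sigma\text{ of }s\text{ passes }\theta,\ s\in\mathcal D(C_\sigma)\}&&\textbf{D6}
\end{aligned}$$

In *tsccp-i*, with $W_t$ as in rule **Askp**:

$$\begin{aligned}
\mathcal D(\mathbf{tell}(c)\to_\theta A)&=I\cdot\{\langle\sigma,\sigma\otimes c,\omega\rangle\mid\sigma\otimes c\text{ passes }\theta\}\cdot\mathcal D(A)&&\textbf{D7}\\
\mathcal D(\textstyle\sum_j\mathbf{ask}(c_j)\to_{\theta_j}A_j)&=I\cdot\textstyle\bigcup_j\{\omega_\sigma\mid\sigma\succ_{\theta_j}c_j\}\cdot\mathcal D(A_j)&&\textbf{D8}\\
\mathcal D(W_t)&=K_t&&\textbf{D9}
\end{aligned}$$

Here $K_0=I\cdot\{\omega_\sigma\}\cdot\mathcal D(B)$ and, for $t>0$,

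$$\begin{aligned}
K_t={}&\{\omega_\sigma\mid\sigma\succ_\theta c\}\cdot\mathcal D(A)\ \cup\ \{\omega_\sigma\mid\sigma\text{ fails }\theta\}\cdot\mathcal D(B)\\
&\cup\ \big(\{\tau_\sigma\}\cup\{\omega_\sigma\mid\sigma\text{ passes }\theta,\ \sigma\nvdash c\}\big)\cdot K_{t-1}.
\end{aligned}$$

These are equations E1–E9 and F1–F9 of BGMS with the semantic operators written out. Where they take the least solution of $X=Y\cup\{\tau_\sigma\}\cdot X$, we have written $I\cdot Y$. The existence of $\mathcal D$ will come out of the proof.

### 4.2 Differences from the Printed Definitions

Besides making the renaming explicit, we depart from the text of BGMS in the following places.

1. **Termination.** BGMS do not allow $\exists$ in terminated agents. Then $\exists x\,\mathbf{success}$ is stuck and has no observables, yet its denotation contains $\alpha_{\bar{\mathbf 1}}$, which represents a successful computation. Our change affects only programs that contain a quantifier with a terminated body.

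2. **The now operator.** The printed operator lacks the condition $|s|\ge2$. It puts $\tau_{\bar{\mathbf 1}}$ in the denotation of $\mathbf{now}_{\bar{\mathbf 0}}\ \bar{\mathbf 1}\ \mathbf{then}\ \mathbf{success}\ \mathbf{else}\ \mathbf{success}$, although this agent needs one step to terminate. This contradicts their compositionality proposition.

3. **Hiding.** In **D3** we exchange $x$ and $y$. On sequences that do not mention $y$, this is the printed renaming. If only those sequences were admitted, no sequence of $\exists xA$ could mention the global $x$. Then, for $c$ depending on $x$, the agent
$$(\mathbf{tell}(c)\to_{\bar{\mathbf 0}}\mathbf{success})\parallel\exists x(\mathbf{tell}(\bar{\mathbf 1})\to_{\bar{\mathbf 0}}\mathbf{success})$$
would have a successful computation that no sequence represents.

4. **Misprints.** In the printed *askp* operators, the conditions $s\in S_1$ and $s\in S_2$ should refer to the tail $s'$, and the first reaction should leave the store unchanged. Equation F4 should use the choice operator of *tsccp-i*, and $G$ in E7 should be $F$. Rule Q8′ should be a loop on $p(x)$, which is how their proof uses it.

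## 5 Compositionality of the Denotational Semantics

We now view agents as the states of an automaton.

**Definition 5 (Moves).** A *move* $A\overset{r}{\rightsquigarrow}B$ is either a transition $A\xrightarrow{r}B$ or an *idle move* $A\overset{\tau_\sigma}{\rightsquigarrow}A$. The idle move is allowed exactly when $A$ has no $\tau$-transition at $\sigma$.

Let $\mathcal R(A)$ be the set of reactive sequences $r_1\cdots r_n\,\alpha_\sigma$ for which there is a chain

$$A\overset{r_1}{\rightsquigarrow}\cdots\overset{r_n}{\rightsquigarrow}B\qquad\text{with }B\text{ terminated.}$$

For *tsccp*, this is the semantics that BGMS call $\mathcal R$.

**Lemma 1 (Product).** *The moves of $A\parallel B$ are exactly the moves $A\parallel B\overset{r*r'}{\rightsquigarrow}A'\parallel B'$ such that $A\overset{r}{\rightsquigarrow}A'$, $B\overset{r'}{\rightsquigarrow}B'$ and $r*r'$ is defined.*

*Proof.* Fix the input $\sigma$. By (a), merging the reaction of a move with $\tau_\sigma$ leaves it unchanged. Hence **Par1** gives the merges of two transitions, and **Par2** gives the merges of a transition with an idle move.

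It remains to show that $A\parallel B$ may idle iff both $A$ and $B$ may. A merge has label $\tau$ iff both its factors do. Every agent has a $\tau$-move at $\sigma$, and by (a) any two $\tau$-moves at $\sigma$ can be merged. So $A\parallel B$ has a $\tau$-transition at $\sigma$ iff $A$ or $B$ has one. ∎

**Lemma 2 (Existence).** *$\mathcal R$ satisfies the equations of Definition 4.*

*Proof.* If $G$ is terminated, then by (b) it can only idle, so $\mathcal R(G)=\mathcal S\cap I\cdot\{\alpha_\sigma\}$. This gives **D1**.

If $G$ is not terminated, a chain from $G$ to a terminated agent must contain a transition. Splitting the chain at its first transition gives

$$\mathcal R(G)=\mathcal S\ \cap\ J_G^{\,*}\cdot\bigcup_{G\xrightarrow{r}G'}r\cdot\mathcal R(G'),\qquad J_G=\{\tau_\sigma\mid G\text{ has no }\tau\text{-transition at }\sigma\}. \tag{2}$$

*Parallelism.* By Lemma 1, the chains from $A\parallel B$ are the stepwise merges of equally long chains from $A$ and from $B$. The last agent is terminated iff both its components are.

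If the merged sequence is reactive, so are its two factors. Indeed, they have the same inputs as the merged sequence, their outputs entail their inputs by (a), and the output of $r*r'$ entails the outputs of $r$ and $r'$. This gives **D2**.

*Hiding.* The agents $\exists^yxA$ and $A[x/y]$ have the same transitions, and one is terminated iff the other is. The two formulas above then give $\mathcal R(\exists^yxA)=\mathcal R(A[x/y])$. By (c), this set is $\mathcal R(A)[x/y]$, which gives **D3**.

*Prefixes of tsccp-i.* A tell, a choice and $W_0$ have no $\tau$-transitions, so $J_G^*=I$. Then (2) is **D7**, **D8** and the case $t=0$ of **D9**, respectively. For $W_t$ with $t>0$ we have $J_G=\emptyset$, and (2) is the recurrence that defines $K_t$. Induction on $t$ gives **D9**.

*Choice in tsccp.* The agent idles exactly when no guard holds, so (2) is **D5**.

*Tell and now in tsccp.* These agents idle at $\sigma$ exactly when $\sigma\otimes c$, respectively $\sigma$, fails $\theta$. By (1), the test then fails at every later input of a reactive sequence, so no transition can follow. Hence $J_G^*$ may be deleted from (2).

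For a tell, what remains is **D4**. For $N$, rule **Now** says that at a store $\sigma$ passing $\theta$, the transitions of $N$ have the same reactions and targets as the moves of $C_\sigma$. What remains of (2) is therefore the set of sequences whose first input $\sigma$ passes $\theta$ and which belong to $\mathcal R(C_\sigma)$ by a chain of at least one move. This is **D6**. ∎

**Lemma 3 (Uniqueness).** *The equations of Definition 4 have at most one solution.*

*Proof.* We show that any two solutions agree on whether $s$ belongs to the denotation of $G$. The induction is lexicographic, first on the length of $s$ and then on the height of $G$.

Equation **D1** decides the question outright. If $G$ is a prefix, its equation asks only whether proper suffixes of $s$ belong to the denotations of its children. In **D2**, **D3** and **D6**, the equation asks about sequences of the same length as $s$, for children of smaller height. In all cases the induction hypothesis applies. ∎

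Lemmas 2 and 3 together give the following.

**Theorem 1 (Compositionality).** *In both languages, the equations of Definition 4 have exactly one solution, and $\mathcal D=\mathcal R$.*

## 6 Correctness of the Denotational Semantics

**Definition 6 (Connected sequences).** A reactive sequence is *connected* if all its labels are $\alpha$, its first input is $\bar{\mathbf 1}$, and each later input equals the preceding output.

**Theorem 2 (Correctness).** *With the definitions of Sections 2–4, every tsccp or tsccp-i process $P=F.A$ satisfies*

$$\mathcal O(P)=\{\gamma{\Downarrow}_{Fv(A)}\mid\mathcal D(A)\text{ contains a connected sequence ending in }\alpha_\gamma\}.$$

*Proof.* By Theorem 1, we may replace $\mathcal D$ by $\mathcal R$.

Take a computation by $\alpha$-transitions from $\langle A,\bar{\mathbf 1}\rangle$ to $\langle B,\gamma\rangle$, with $B$ terminated. List its reactions and append $\alpha_\gamma$. The word obtained is reactive by (a), is connected, and belongs to $\mathcal R(A)$.

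Conversely, a connected sequence of $\mathcal R(A)$ ending in $\alpha_\gamma$ comes from a chain of $\alpha$-moves that leads from $\langle A,\bar{\mathbf 1}\rangle$ to a terminated agent with store $\gamma$. Idle moves change neither the agent nor the store. Deleting them leaves the required computation. ∎

**Example 1.** In *tsccp-i*, consider

$$\big(\mathbf{askp}_2(c)?_{\bar{\mathbf 0}}\,\mathbf{success}{:}\mathbf{success}\big)\parallel\big(\mathbf{tell}(c)\to_{\bar{\mathbf 0}}\mathbf{success}\big).$$

The left agent accepts $\tau_{\bar{\mathbf 1}}\,\omega_c\,\omega_c$: it counts down once and then finds $c$. The right agent accepts $\langle\bar{\mathbf 1},c,\omega\rangle\,\tau_c\,\omega_c$: it tells $c$ and then idles. Neither sequence is connected, but their composition $\langle\bar{\mathbf 1},c,\omega\rangle\,\omega_c\,\omega_c$ is. It represents a computation with final store $c$.

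BGMS also state their theorem for an auxiliary system $T'$ for *tsccp-i*. This system omits **Par2**, and adds a loop $G\xrightarrow{\tau_\sigma}G$ for every $\sigma$ whenever $G$ is $\mathbf{success}$, a tell, a choice (in particular a call) or $W_0$. Let $\mathcal O'(P)$ be defined as in Definition 3, using the $\omega$-transitions of $T'$. We did not need $T'$, but the same argument covers it.

**Corollary 1.** *For every tsccp-i process, $\mathcal O'(P)=\mathcal O(P)$. Hence Theorem 2 also holds for $\mathcal O'$.*

*Proof.* Define $\mathcal R'$ like $\mathcal R$, with the transitions of $T'$ in place of moves. Facts (a) and (c) hold for $T'$ by the same induction. We check that $\mathcal R'$ satisfies the equations.

- For $\mathbf{success}$ and for prefixes, the transitions of $T'$ are exactly our moves. So **D1** and **D7**–**D9** follow as in Lemma 2.
- For $\parallel$, the conclusion of Lemma 1 is now rule **Par1** itself, and **D2** follows as before.
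- The agents $\exists^yxA$ and $A[x/y]$ have the same $T'$-transitions and are terminated together, so they accept the same sequences. Fact (c) then gives **D3**.

By Lemma 3, $\mathcal R'=\mathcal D$. The connected sequences of $\mathcal R'(A)$ record exactly the successful $\omega$-computations of $T'$, so Theorem 2 gives the claim. ∎

## 7 Related Work

The languages, their semantics and the correctness statements are those of BGMS, who extend the conference paper of Bistarelli et al. (2008). We know of no other proof for these languages.

Timed reactive sequences, with stuttering steps for blocked agents, come from the semantics of *tccp* (de Boer et al. 2000; see also de Boer et al. 2002). There, hiding is treated with local stores instead of renaming. Interleaving combined with a global passing of time comes from Timed Linda (de Boer et al. 2004). Bistarelli et al. (2023) use the same two parallel rules in a language for argumentation.

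Our idle moves are the stuttering steps of these models, and they are close to the loops of $T'$. The difference is where they are added. In $T'$, a loop can serve as the premise of **Hide** and so remove a quantifier from an agent that has done nothing. This is why BGMS must compare the two systems up to a relation on agents. An idle move is never a premise, and it leaves the agent as it was.

The two general ideas in the proof are classical. Kok and Rutten (1990) identify operational and denotational semantics by showing that both are the fixed point of one contraction. Lemma 3 is an elementary form of that argument for finite sequences. Obtaining asynchronous composition from a synchronous product with idling goes back to Milner (1983), and our merge plays the role of a synchronization algebra of Winskel (1982). What we add is the observation that one idling rule turns both timed languages into such products, together with the corrections of Section 4.2.

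## 8 Conclusion and Future Work

The compositionality and correctness of the corrected semantics of *tsccp* and *tsccp-i* follow from a product lemma and the uniqueness of the solution of the semantic equations. The two languages share the whole argument, apart from the direct check of their prefixes and of **now**. Recursion needs no separate treatment, since each call consumes one letter of a sequence.

The uniqueness lemma relies on sequences being finite. It would be interesting to find an equally short argument for models that also record infinite computations, such as the one of Comini et al. (2011) for *tccp*.
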